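# Credibility Intervals in Almost Linear Time: Cold-Start Sampling of Nonsmooth Log-Concave Posteriors of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Credibility intervals for the Covid19 reproduction number require samples from a posterior that is log-concave, nonsmooth, constrained and ill conditioned, and whose terms each involve a few neighboring days. We show that such posteriors are almost as cheap to sample as to write down. Consider a sum of convex terms, of total size $N$ and fixed treewidth, accessed through their values and proximity operators. Suppose that an interior point and a bound $M$ on the scales of the problem are known. For every $\gamma>0$, we draw a sample within total variation $\varepsilon$ in an expected number of real operations equal to $N^{1+\gamma}$ times a power of $\ln(M/\varepsilon)$. This is the cost of the first sample: no warm start, preconditioner or preprocessing is assumed. The main ingredient is a reverse Cramér–Rao inequality, which allows a preconditioner to be learned from polylogarithmically many samples. The result is asymptotic, and the power of the logarithm depends on $\gamma$ and on the treewidth.

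## I. Introduction

**Context.** Fort, Pascal, Abry and Pustelnik [1] compute credibility intervals for the reproduction number with blockwise proximal Metropolis samplers. They prove ergodicity, without a rate, and run $10^7$ iterations for a window of 35 days. Their experiments show that efficiency depends strongly on a linear change of variables, chosen by hand from the prior. This raises two questions. Can the right change of variables be found automatically? And how fast must the total cost grow with the length of the window?

**Related works.** Guarantees for composite samplers depend polynomially on smoothness and conditioning [2], [3]. General log-concave samplers avoid these parameters, but the bound of [4] in dimension $n$ is $\tilde O(n^2)$ evaluations of the whole potential, from a warm start and after rounding. See [5] for the query complexity of rounding. For polytopes with $m$ constraints, the cold-start sampler of [6] uses $\tilde O(m)$ iterations, each of at least linear cost. For a scalar state with Gaussian dynamics, under curvature and tail conditions, [7] gives exact draws on $T$ dates at cost $O(T^{3/2})$, after a set-up of cost $O(T^2)$. In optimization, nearly linear bounds are known for linear programs of small treewidth [8] and, in oracle calls, for sums of local convex terms [9]. To our knowledge, no subquadratic bound for a first sample was known for the class studied here, or for the model of [1].

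Several tools are borrowed. The dynamics is a bouncy particle sampler [10], [11], and its analysis follows the hypocoercivity arguments of [12], [13]. Reflected dynamics are also used in [5], and epigraph lifts in [4]. We use Klartag's bound on Poincaré constants [14], the Brascamp–Lieb argument [15], and the second-order form of Prékopa's theorem [16]. The initialization uses log-Laplace transforms as in [17], and alternates two groups of walkers as ensemble samplers do [18].

**Goals, contributions and outline.** Section II states the main result, Theorem 1. Section III builds the sampler around three new results.

- Theorem 3 bounds the local slopes and curvatures of the model, summed over all scales, by the inverse covariance, up to logarithms.
- Theorem 5 uses it to learn a sparse preconditioner from polylogarithmically many samples. Estimating the covariance would take $\Omega(N)$ samples, hence quadratic time.
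- Proposition 6 leads to a recursive cold start. Standard annealing would lose a factor $\sqrt N$.

Section IV returns to the reproduction number. Detailed proofs are in the Supplementary material.

**Notations.** $|\cdot|$ is the Euclidean or Frobenius norm. A positive semidefinite matrix $E$ is identified with the form $E(u)=u^\top Eu$. Constants $C$ depend only on the treewidth and on $\gamma$. We set $\ell:=\ln M$ and write $a\lesssim b$ for $a\le C\ell^Cb$. *Negligible* means at most $M^{-c}$, where $c$ can be made as large as needed by adjusting constants. *With high probability* means outside an event of negligible probability.

## II. Model and Main Result

### A. Blockwise structure

The target is $\pi\propto e^{-V}$ on $\mathbb R^n$, where $V=\sum_{b=1}^mV_b$. Set $N:=n+m$.

**A1.** Each $V_b$ is proper, convex and lower semicontinuous. The graph joining any two variables that appear in a common term has treewidth at most $k$. The value and the proximity operator of a term are available at unit cost.

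**A2.** A point $\theta^0$ and a number $M\ge N$ are known such that $V_b\le V_b(\theta^0)+M<\infty$ on the ball of radius $1/M$ about $\theta^0$, and $V(\theta)\ge V(\theta^0)+|\theta-\theta^0|/M-M$ for all $\theta$.

Every full-dimensional log-concave density satisfies A2 for some $\theta^0$ and $M$. Real arithmetic, elementary functions, and uniform or Gaussian draws have unit cost.

**Example.** The posterior of [1] has variables $\mathsf R_t\ge0$ and $\mathsf O_t$, for $t\le T$, and potential
$$\sum_t(\mathcal I_t-\mathsf Z_t\ln\mathcal I_t)+\lambda_{\mathsf R}\|\mathsf D\mathsf R\|_1+\lambda_{\mathsf O}\|\mathsf O\|_1,\qquad \mathcal I_t=\Phi^{\mathsf Z}_t\mathsf R_t+\mathsf O_t\ge0 .$$
Here $\mathsf Z_t$ are the counts, $\Phi_t^{\mathsf Z}$ their weighted past averages, and $\mathsf D$ the second difference matrix. A1 holds with $k=2$.

### B. Main result

**Theorem 1.** *For every $k$ and $\gamma>0$, there are a constant $C$ and a randomized algorithm with the following property. Under A1 and A2, given $\varepsilon\in(0,1/2)$, it outputs a point whose law is within total variation $\varepsilon$ of $\pi$, in expected time at most $CN^{1+\gamma}\ln^C(M/\varepsilon)$.*

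Reading the input already takes time $\Omega(N)$. From now on, $M$ is large and exceeds $1/\varepsilon$.

### C. Smoothing, tree and lift

A *smooth instance with parameter $M$* has convex terms with $M$-Lipschitz gradients, $V_b(0)=0$, $|\nabla V_b(0)|\le M$, and $V\ge|\theta|/M-M$.

**Lemma 2.** *Replacing each term by a Moreau envelope gives, after recentering, a smooth instance with parameter $M^C$, and changes $\pi$ negligibly in total variation.*

*Proof.* Take $\theta^0=0$ and $V_b(0)=0$, so that $V_b(u)\ge-M^2|u|$. Let $\tilde V_b(\theta)=\min_u\{V_b(u)+|\theta_b-u|^2/2\lambda\}$, with minimizer $u_b$. Put $R=4M(M^2+M+1)$.

Suppose $|\theta|\le R$ and $\tilde V(\theta)\le M^2$. Then $|\tilde V_b(\theta)|\le M^C$ and $|\theta_b-u_b|^2\le\lambda M^C$. Take $\eta$ negligible and $\lambda$ smaller still. Then $(1-\eta)\theta_b=(1-\eta)u_b+\eta u_b'$ with $|u_b'|\le1/M$, so
$$V((1-\eta)\theta)\le\tilde V(\theta)+\text{negligible}.$$
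By A2 this forces $|\theta|<R$, which gives coercivity. By fact (F2) of Section VI, $\{\tilde V>M^2\}$ has negligible mass. Integrating the display shows that $\int e^{-\tilde V}/\int e^{-V}$ exceeds 1 negligibly. Since $\tilde V\le V$, the lemma follows. ∎

It therefore suffices to treat smooth instances.

For fixed $k$, a binary tree decomposition of width $3k+2$ and depth $O(\ln N)$ can be computed in linear time [19], [20]. Replace each bag by a chain of the variables that first appear in it. Hang each term below a bag containing its variables. Insert dummy variables, each with its own term $\theta^2/2$, to keep the degrees bounded.

This gives a rooted tree of height $h\le C\ell$, with at most three children per node. Internal nodes are variables, leaves are terms, and the variables of a term are ancestors of its leaf. We now write $N$ for the number of nodes. Let $T_j$ be the subtree rooted at $j$, and $\partial j$ the set of strict ancestors of $j$ that appear in a term of $T_j$. Then $|\partial j|\le 3k+3$. We call $\{j\}\cup\partial j$ the *bag* of $j$.

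Attach a variable $z_b$ to each leaf, and set $x=(\theta,z)$. The *lift* $\bar\pi\propto e^{-U}$ has the convex potential
$$U=\sum_bU_b,\qquad U_b=z_b+2\ln\big(1+e^{V_b(\theta)-z_b}\big).$$
Under $\bar\pi$, $\theta$ has law $\pi$. The slacks $s_b:=z_b-V_b(\theta)$ are standard logistic variables, independent of each other and of $\theta$. Let $\Gamma$ be the covariance of $\bar\pi$. For a set $I$ of nodes, put $\|u\|_I^2:=u_I^\top\Gamma_{II}^{-1}u_I$.

For a node $j$, write $y=x_{\partial j}$ and
$$W_j(y):=-\ln\int e^{-\sum_{b\in T_j}U_b}\,dx_{T_j},\qquad H_j:=\nabla^2W_j,\qquad m_j(y):=\mathbb E[x_j\mid y].$$
By Prékopa's theorem, $W_j$ is convex. Given $y$, the vector $x_{T_j}$ is independent of all other variables.

When working at node $j$, we make $y$ isotropic and replace $x_j$ by the standardized residual of its linear regression on $y$. Let $\rho$ be the density of $y$. We call $y$ *tame* if $\rho(y)\ge M^{-C_0}$, for a large constant $C_0$. This holds with high probability.

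## III. The Sampler

### A. A reverse Cramér–Rao inequality

Define, on the bag of $j$, the form
$$G_j(y)(u):=(u_j-\nabla m_j(y)\cdot u_{\partial j})^2+H_j(y)(u_{\partial j}).$$
It is a local analogue of the Fisher information. The Cramér–Rao inequality bounds Fisher information from below by $\Gamma^{-1}$. Constraints rule out a converse in expectation, but a converse holds in probability.

**Theorem 3.** *Consider a smooth instance, $\delta\in[1/M,1/2]$ and $\kappa\in[1,M]$.*

*(i) There are deterministic forms $E_j$ on the bags such that*
$$\mathbb P\big(G_j(x_{\partial j})\le E_j\big)\ge1-\delta\ \text{ for all }j,\qquad \sum_jE_j\le(\ell/\delta)^C\,\Gamma^{-1}.$$

*(ii) For the nodes $j$ of one given depth, let $\xi^{(j)}$ be vectors of linear functions of $x_{T_j\cup\partial j}$, with joint covariance at most $\kappa I$. Put $\mu_j(y)=\mathbb E[\xi^{(j)}\mid y]$. Then the same conclusion holds for $G_j'(y)(u):=|\nabla\mu_j(y)u_{\partial j}|^2$, with the factor $(\ell\kappa/\delta)^C$.*

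*Proof.* See Section VII. ∎

### B. A bouncy dynamics

*Coordinates of quality $\kappa$* are linear forms $\xi_j$ in $(x_j,x_{\partial j})$, with a nonzero coefficient on $x_j$, such that
$$\mathrm{Cov}_{\bar\pi}(\xi)\le\kappa I,\qquad \|\partial x/\partial\xi_i\|^2_{\text{bag of }b}\le\kappa\quad\text{for every node }i\text{ and leaf }b.\tag{1}$$
They play the role of the augmented difference matrix of [1]. Each $x_i$ depends only on the coordinates of $i$ and its ancestors.

The dynamics uses a second lift, whose $\theta$-marginal is again $\pi$:
$$\nu(dx)\propto\omega_+^3\,e^{-\sum_bz_b}dx,\qquad \omega:=\min\big(1,\ m\min_bs_b\big).$$
The function $\omega$ is concave. Under $\nu$ the slacks are independent of $\theta$, and their density is at most $e$ times that of independent unit exponentials. They are thus drawn by rejection. Since the logistic variance exceeds $e$, we have $\mathrm{Cov}_\nu\le\Gamma$.

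In the coordinates $\xi$, put $\beta=-3\nabla\omega/\omega$ and $g=\nabla\sum_bz_b$. A particle with velocity $p$ follows $\dot\xi=p$, $\dot p=-g$. At rate $(p\cdot\beta)_+$, its velocity is reflected in the hyperplane orthogonal to $\beta$. One step of the kernel $\mathsf P$ draws a standard Gaussian $p$, runs for an exponential time of mean $\tau=C\ell^2\sqrt\kappa$, and returns the position.

**Proposition 4.** *Given coordinates of quality $\kappa\in[1,M]$, the kernel $\mathsf P$ is $\nu$-reversible and positive, with spectral gap at least $1/28$. In stationarity, a step, or a trajectory of duration 1, is simulated exactly at expected cost $\lesssim\kappa N$.*

*The same holds for a subtree $T_j$ with $y$ held fixed, if its coordinates satisfy (1). The gap bound then holds for tame $y$, and the cost, averaged over $y\sim\rho$, is $\lesssim\kappa|T_j|$.*

*Proof.* See Section VIII. ∎

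### C. Learning the coordinates

Means and covariances of the bags are first estimated, to a small constant relative accuracy, from $\lesssim1$ samples. We treat the standardization of the bags as exact, since this error only changes constants.

Draw $y\sim\rho$ and $\alpha$ uniform on $[-C\ell,C\ell]$, and let $f=(x_j-\alpha)_+$. The *response* $\zeta_j$ is the covector on the bag given by
$$\zeta_j\cdot w:=\mathbb E[f'\mid y]\,w_j-w_{\partial j}\cdot\nabla_y\mathbb E[f\mid y].$$
At a leaf it is explicit, and we set $\hat\zeta=\zeta_j$.

At an internal node it is estimated by an *experiment*, once coordinates are known below $j$. Take $y$ and the initial point from a fresh sample of $\pi$, with fresh slacks. Run $n_1$ steps of $\mathsf P$ on $T_j$, in the coordinates $X=(x_j,(\xi_i)_{i\in T_j\setminus j})$. From each of the $n_1$ states, run a separate trajectory of duration 1.

Let $\beta$ now be the gradient in $(X,y)$, with $X$-part $\beta_X$. Let $I_t$ be the sum of $2(p\cdot\beta_X)\beta/|\beta_X|^2$ over the reflections before time $t$, where $p$ is the incoming velocity. Keep only the bag components of $I_t$. With bars denoting averages over the $n_1$ trajectories, the experiment returns
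$$\hat\zeta:=\overline{\textstyle\int_0^1f\,dI_t}-\overline{\textstyle\int_0^1f\,dt}\ \ \overline{I_1}.$$

**Algorithm 1.** Process the depths from the bottom up, with fresh samples at each depth. At node $j$:

1. Run $K$ batches of $r$ experiments. Let $S_a=\sum\hat\zeta\hat\zeta^\top$, summed over batch $a$.
2. Put $Q_j(w):=\min\{\sum_aS_a(w_a):\sum_aw_a=w\}$.
3. Complete the square in $x_j$: write $Q_j+\sum_{c\text{ child of }j}R_c=\xi_j^2+R_j$, where $R_j$ is a form on $\partial j$.

**Theorem 5.** *For a smooth instance and suitable $K,r,n_1\lesssim1$, Algorithm 1 uses $n_0\lesssim1$ independent samples of $\pi$. With high probability, it returns coordinates of quality $\kappa\lesssim1$. Its expected cost is $\lesssim N$.*

*Proof.* See Section IX. ∎

### D. Cold start

Fix an integer $B$. Let $S$ be the set of internal nodes with $|T_j|>N/B$, so that $|S|\lesssim B$. The other nodes form $J\lesssim B$ subtrees, which are single leaves when $N\le B$. The potential of $\theta_S$ is $F=\sum_jW_j$, summed over the roots of these subtrees.

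A *sub-instance* consists of the terms of one such subtree. Its variables in $\partial j$ are either fixed, or free with extra quadratic terms in one variable each. Its treewidth is still at most $k$.

**Proposition 6.** *With high probability, a point $\hat\theta$ with $F(\hat\theta)\le\min F+CJ\ell$ is found from $\lesssim J$ samples of smooth sub-instances with parameter $M^C$. The other operations cost $\lesssim J^{c_0}$, for an absolute constant $c_0$. Single leaves need no samples.*

*Proof.* See Section X. ∎

Let $\pi_\lambda\propto\pi\,e^{-\lambda|\theta_S-\hat\theta|^2}$ and $\Delta=CJ\ell+2|S|$.

**Algorithm 2.**

1. Compute $\hat\theta$, drawing the required samples recursively.
2. Set $\lambda=M^C$. Draw $2n_0$ independent points, with $\theta_S\sim\mathcal N(\hat\theta,I/2\lambda)$ and the subtrees drawn recursively given $\hat\theta$. Split them into two groups.
3. Divide $\lambda$ by $1+1/(100\Delta)$. Learn coordinates from the first group, and use them to run $C\ell$ steps of $\mathsf P$, for the new target, on each point of the second group. Then exchange the roles of the groups and do the same.
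4. Repeat step 3 until $\lambda\le M^{-C}$, and return one point.

*Proof of Theorem 1.* Gradients are polynomially bounded. Hence the points of step 2 are negligibly far from $\pi_\lambda$, and the final $\pi_\lambda$ is negligibly far from $\pi$.

Apply (F2) to $F+\lambda|\cdot-\hat\theta|^2$. It gives $\mathbb E_{\pi_\lambda}[\lambda|\theta_S-\hat\theta|^2]\le\Delta$ for every $\lambda$. For consecutive values $\lambda>\lambda'$, Jensen's inequality then gives $\pi_\lambda\le e^{1/100}\pi_{\lambda'}$. The two lifts are within total variation $1/2$. By (F4), coordinates learned for $\pi_\lambda$ have the same quality for $\pi_{\lambda'}$, up to a constant.

Suppose the groups are independent samples of $\pi_\lambda$. The second group is a warm start, independent of the learned coordinates. By Proposition 4 it becomes, up to negligible error, a sample of $\pi_{\lambda'}$ that is independent of the first group. The same argument then applies to the first group. Step 3 is performed $\lesssim B$ times, each at cost $\lesssim N$.

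The cost therefore satisfies
$$\mathcal T(N)\lesssim B\,\mathcal T(CN/B+C)+B^{c_0+1}N,$$
with no recursive call when $N\le B$. Take $B=\lceil N^{1/D}\rceil+C$ for the original $N$, with $D$ a constant. The recursion has depth at most $D+1$, and each level multiplies $\ell$ by a constant. Thus $\mathcal T(N)\lesssim NB^{c_0+3}$, and it suffices to take $D\ge(c_0+3)/\gamma$.

Finally, the run agrees with high probability with an ideal run having this expected cost. Stopping at $M$ times that cost keeps both the error and the expected time within the stated bounds. ∎

## IV. Credibility Intervals for $\mathsf R$

**Corollary 7.** *In the Example, suppose that $\Phi_t^{\mathsf Z}\ge\Phi_*>0$ at two dates. Let $a,\varepsilon\in(0,1/2)$. With probability $1-\varepsilon$, the posterior distribution functions of all $\mathsf R_t$ and $\mathsf O_t$ are estimated to uniform accuracy $a$, in expected time $CT^{1+\gamma}a^{-2}\ln^C(M/a\varepsilon)$. Here $M$ is polynomial in $T$, $\max_t(\mathsf Z_t+\Phi^{\mathsf Z}_t)$, $1/\Phi_*$, $\lambda_{\mathsf R}^{\pm1}$ and $\lambda_{\mathsf O}^{\pm1}$.*

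*Proof.* Take $\theta^0=(1,\dots,1)$. Up to such polynomial factors and additive terms, the potential dominates $\|\mathsf O\|_1+\|\mathsf D\mathsf R\|_1+\sum_t\mathcal I_t$. It therefore dominates $\mathsf R_t$ at the two dates. Two values and the second differences control all of $\mathsf R$, so A2 holds. Apply Theorem 1 $O(a^{-2}\ln(T/\varepsilon))$ times, and use the Dvoretzky–Kiefer–Wolfowitz inequality. ∎

## V. Conclusions

At fixed treewidth, the first sample from a nonsmooth log-concave posterior costs almost linear time, and conditioning enters only through logarithms. The required change of variables exists, is sparse, and can be learned from the reflections of the sampler itself.

The logarithmic powers are large, and we make no claim about windows of a few weeks. It remains open whether the factor $N^\gamma$ can be removed, and whether the dependence on $k$ can be made polynomial.

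# Supplementary Material

## VI. Preliminary Lemmas

### A. Standard facts

We use the following properties of log-concave laws. See [21] for the basic estimates behind (F1) and (F4).

- **(F1)** In bounded dimension, an isotropic density is at most $Ce^{-|x|/C}$, and is at least $1/C$ when $|x|\le1/9$. A shift by $w$ changes it by at most $C|w|$ in total variation. In any dimension, a shift with $|w|=1$ changes it by at least $1/C$.
- **(F2)** In dimension $d$, a potential $U$ satisfies $\mathbb Ee^{(U-\min U)/2}\le2^d$, hence $\mathbb E[U-\min U]\le2d$. This follows by dilating about a minimizer.
- **(F3)** The Poincaré constant $C_P$ is at most $C\ln(2d)\,\|\mathrm{Cov}\|$ [14].
- **(F4)** In dimension one, the density $p$, the distribution function $\mathsf F$ and the standard deviation $\sigma$ satisfy $\min(\mathsf F,1-\mathsf F)/C\sigma\le p\le1/\sigma$. Consequently, in any dimension, two laws within total variation $1/2$ have covariances within a factor 256.

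Call a function *moderate* if it is bounded by $M^C(1+|x|)^C$. For a smooth instance, $M^{-C}I\le\Gamma\le M^CI$, and conditional moments are moderate. So are the first two derivatives of $U$ and of the potentials of its marginals. Moderate functions have negligible integrals over non-tame $y$. Second derivatives are understood almost everywhere, and identities involving them follow by mollification.

Call $y$ *$\delta$-regular* if $\rho\ge\delta^2$ on the ball of radius $\delta$ about $y$. These points form a convex set. It has probability at least $1-C\delta$, by (F1) applied to the shifts $y\pm C\delta e_i$.

**Lemma 8.** *Fix a node $j$, and omit it from $W_j$ and $H_j$.*

*(a) If $X$ is linear with variance at most $\kappa$ and $y$ is tame, then $\mathbb P(|X-\mathbb EX|>(C\ell+s)\sqrt\kappa\mid y)\le e^{-s/C}$.*

*(b) If $y$ is $\delta$-regular, the conditional density of $x_j$ is at most $C/\delta^2$. On the $\delta$-ball about $y$, $W$ differs from its tangent at 0 by at most $C\ell$. Hence $|\nabla W(y)-\nabla W(0)|\le C\ell/\delta$.*

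*(c) For every $L>0$, $\ \mathbb E[\mathrm{tr}H\,\mathbf 1\{|\nabla W-\nabla W(0)|\le L\}]\le CL$.*

*Proof.* For (a) and the density bound, apply (F1) to the joint density and divide by $\rho(y)$. The function $-\ln\rho-W$ is convex. So the distance of $W$ to its tangent is at most that of $-\ln\rho$, which gives (b). For (c), integrate $\partial_{ii}W$ along lines parallel to $e_i$. Each line contributes at most $2L$ times the supremum of $\rho$ on it. ∎

### B. Conditional quantiles

Let $X$ be either $x_j$, or a linear function of $x_{T_j\cup\partial j}$ of variance at most $\kappa$ plus Gaussian noise of variance $\eta^2\in[M^{-C},1]$. Write its conditional density as $p=e^{W(y)-\mathcal U(x,y)}$, with $\mathcal U$ convex. Let $q_a(y)$ be its quantile of level $a$, and put $t(x,y)=\nabla q_a(y)$ at $x=q_a(y)$. Primes denote derivatives in $x$. For a direction $v$, define
$$e_v:=\nabla^2\mathcal U\big((t\cdot v,v)\big)+(t'\cdot v)^2\ge0,\qquad \tilde H:=H+I/N .$$

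**Lemma 9.** *We have $\mathbb E[e_v\mid y]=H(v)$. For tame $y$, $\ \int_0^1|\partial_v^2q_a|\,da\lesssim\sqrt\kappa\,\tilde H(v)$.*

*Proof.* Differentiate $\mathcal U(q_a(y),y)-\ln\partial_aq_a(y)=W(y)$ twice along $v$. Viewing $\ddot q=\partial_v^2q_a$ as a function of $x$, this gives $(p\ddot q)'=(e_v-H(v))p$.

We have $t=p^{-1}\int_{-\infty}^x(\nabla_y\mathcal U-\nabla W)p$. By (F4), $t$, $e_v$ and $\ddot q$ are moderate, so $p\ddot q$ vanishes at infinity. This proves the first claim.

Integrating from the nearer tail gives $\int|p\ddot q|\,dx\le\mathbb E[|X-\mathbb EX|(e_v+H(v))\mid y]$. By Lemma 8(a), the part where $|X-\mathbb EX|>C\ell\sqrt\kappa$ is at most $|v|^2/N$. ∎

For $X=x_j$ and a bag vector $u$, put $r_u(x):=u_j-t\cdot u_{\partial j}$. Then
$$\mathbb E[r_u\mid y]=u_j-\nabla m_j\cdot u_{\partial j},\qquad \mathbb E[r_u'^2\mid y]\le H(u),\qquad \zeta_j\cdot u=\mathbb E[f'r_u\mid y].$$
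The one-dimensional Poincaré inequality therefore gives, for tame $y$,
$$(\zeta_j\cdot u)^2\lesssim G_j(y)(u).\tag{2}$$

### C. The Bochner–Prékopa identity

Let $\mathcal U(X,y)$ be convex with moderate first and second derivatives, and let $H$ be the Hessian of its marginal potential in $y$. Fix $y$. Put $L=\Delta_X-\nabla_X\mathcal U\cdot\nabla_X$, and take expectations given $y$.

**Lemma 10.** *The functions $L\varphi$, $\varphi\in C_c^\infty$, are dense among centered $L^2$ functions. For $w=(w_X,v)$ and $\bar w=w+(\nabla\varphi,0)$,*
$$\mathbb E\big[\nabla^2\mathcal U(\bar w)+|\nabla^2\varphi|^2\big]=H(v)+\mathrm{Var}(\partial_w\mathcal U-L\varphi).\tag{3}$$
*For $\nu$, the density statement also holds, and (3) holds with "$\le$" and with $(\beta\cdot\bar w)^2/3$ in place of $\nabla^2\mathcal U(\bar w)$.*

*Proof.* Expand the variance, integrate by parts, and use $H(v)=\mathbb E\partial_v^2\mathcal U-\mathrm{Var}(\partial_v\mathcal U)$. This gives (3).

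For $\nu$, mollify $\omega$ as a function of the slacks, which leaves $H$ unchanged. Concavity of $\omega$ gives $\nabla^2\mathcal U\ge\beta\beta^\top/3$, and we pass to the limit.

For density we argue as in [22]. Replace $\mathcal U$ by its Moreau envelopes $\mathcal U_i$. For $\psi\in C_c^\infty$, the solution of $(1-L_i)\varphi_i=\psi$ is bounded, and convexity gives $|\nabla\varphi_i|\le\sup|\nabla\psi|$. Since $\nabla\mathcal U_i\to\nabla\mathcal U$ in $L^2$, we get $(1-L)\varphi_i\to\psi$. After a cutoff, $1-L$ has dense range, so $L$ is essentially self-adjoint. Its kernel consists of constants, by the Poincaré inequality. ∎

We use the lemma in two ways, arguing as though the approximations were exact.

- **(B1)** Take $w=0$. For a centered $\psi$, there is $\varphi$ with $-L\varphi=\psi$. The left side of (3) is at most $\mathbb E\psi^2$, and $\mathbb E|\nabla\varphi|^2\le C_P\mathbb E\psi^2$.
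- **(B2)** Take $L\varphi=\partial_w\mathcal U-\mathbb E\partial_w\mathcal U$. The left side of (3) is at most $H(v)$. Moreover $\mathbb E\nabla\varphi=\partial_v\mathbb E[X\mid y]-w_X$, and $\mathbb E|\nabla\varphi|^2\le|\mathbb E\nabla\varphi|^2+C_PH(v)$.

## VII. Proof of Theorem 3

In this section, $\lesssim$ hides powers of $\ell\kappa/\delta$, and $\eta$ is a fixed power of $\delta/\ell\kappa$. Failure probabilities $Ch\delta$ suffice, after renaming $\delta$. For part (i), $\xi^{(j)}$ is empty and $\kappa=1$. In Steps 1 to 4, $j$ ranges over the nodes of one depth, and $Y$ denotes the variables of smaller depth.

**▶ Step 1: set-up.** Let $X_j$ be $(x_j,\xi^{(j)})$ plus independent $\mathcal N(0,\eta^2I)$ noise. The vector $(Y,(X_j)_j)$ is log-concave. Its potential is $\sum_j\mathcal U_j(X_j,y_j)$ plus a convex function of $Y$. Each $\mathcal U_j$ is convex, has marginal potential $W_j$, and satisfies $\nabla_{XX}^2\mathcal U_j\le\eta^{-2}I$.

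Let $\tilde\Gamma$ be the covariance of this vector. We measure vectors with $\tilde\Gamma^{-1}$ and covectors with $\tilde\Gamma$. Adding noise increases covariance, so it suffices to prove the bounds with $\tilde\Gamma$ in place of $\Gamma$.

Let $\phi(s)=\eta\,\Phi(s/\eta)$, where $\Phi$ is the normal distribution function. For $\alpha\in\eta\mathbb Z$ with $|\alpha|\le C\ell$, put $\Psi_\alpha(y)=\mathbb E[\phi(X_{j,1}-m_j(y)-\alpha)\mid y]$. Define a matrix acting on bag vectors by
$$A_j(y)u:=\big(u_j-\nabla m_j\cdot u,\ (\nabla\Psi_\alpha\cdot u)_\alpha,\ \nabla\mu_j\,u\big).$$

Let $\Psi=(m_j,(\Psi_\alpha)_\alpha,\mu_j)$. For tame $y$, we claim that $|\partial_v^2\Psi|\lesssim\tilde H_j(v)$. For $m_j$ and $\mu_j$, apply Lemma 9 to every unit projection of $X_j$. For $\Psi_\alpha=\int\phi(q_a-m_j-\alpha)\,da$, the only additional term is at most $\eta^{-1}\mathrm{Var}(t\cdot v\mid y)\lesssim H_j(v)$. Polarization gives
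$$|\partial_vA_j|^2\lesssim\tilde H_j(v)\ \mathrm{tr}\tilde H_j.\tag{4}$$

Near a regular point, each projection of $\Psi$ becomes convex after adding a multiple $\lesssim 1$ of $W_j+|y|^2/N$. By Lemma 8(a,b), this convex function is, up to an affine part coming from $W_j$, bounded by $\lesssim1$ on the $\delta$-ball. Hence there is $L_0\lesssim1$ bounding both $|A_j|$ and $|\nabla W_j-\nabla W_j(0)|$ at $\delta$-regular points.

Let $\chi(s)=\min(1,(2-s)_+)$, and put $\psi_j=\chi(|\nabla W_j-\nabla W_j(0)|/L_0)$. By Lemma 8(c), $\mathbb E[\mathrm{tr}\tilde H_j\mathbf 1\{\psi_j>0\}]\lesssim1$.

Fix a unit vector $u$. Apply (B1), in isotropic coordinates, to the linear function dual to $u$. With (F3), this gives a vector field $w$ such that
$$\mathbb Ew=u,\qquad\mathbb E\|w\|^2\lesssim1,\qquad\sum_j\mathbb E\nabla^2\mathcal U_j(w)\le1.\tag{5}$$

**▶ Step 2: the field $w$ nearly follows the slopes.** Let $a=(a_j)$ be real numbers. Let $c_j(y_j)$ be vectors with $|c_j|\le2|a_j|$, vanishing unless $\psi_j>0$ and $|A_j|\le4L_0$. We claim that
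$$\Big|\sum_j\mathbb E[c_j^\top A_jw]\Big|\lesssim|a|.\tag{6}$$
Non-tame $y_j$ contribute negligibly, so we set $c_j=0$ there.

For a function $\varphi$ of $X_j$,
$$\mathrm{Cov}(\varphi,\nabla\mathcal U_j\mid y)\cdot w=\mathbb E[\nabla\varphi\mid y]\cdot w_X-w_y\cdot\nabla_y\mathbb E[\varphi\mid y].$$
Combining linear functions and translates of $\phi$, we obtain for each $y$ a function $\varphi_j$, with Lipschitz constant $\lesssim|a_j|$, such that
$$c_j^\top A_jw=\mathrm{Cov}(\varphi_j,\nabla\mathcal U_j\mid y)\cdot w+c_j''\cdot w_{\xi^{(j)}},$$
where $c_j''$ is the last block of $c_j$. The last terms sum to $\lesssim|a|\|w\|$, by the assumption on the joint covariance.

Let $P_s$ be the Langevin semigroup of $X_j$ given $y$, and put $g_j=\int_0^{s_0}\nabla P_s\varphi_j\,ds$. By convexity, $|g_j|\le s_0\,\mathrm{Lip}(\varphi_j)$. Put $Z_j=\nabla^2\mathcal U_j\cdot(g_j,0)$. Integration by parts gives
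$$\mathbb E[Z_j\mid y]=\mathrm{Cov}(\varphi_j-P_{s_0}\varphi_j,\nabla\mathcal U_j\mid y).$$
By Lemma 8(a) and (F3), some $s_0\lesssim1$ makes the term in $P_{s_0}\varphi_j$ negligible.

Cauchy–Schwarz, the bound on $\nabla^2_{XX}\mathcal U_j$ and (5) give $|\sum_j\mathbb EZ_j\cdot w|\lesssim|a|$. It remains to replace $Z_j$ by its conditional mean. The $Z_j$ are independent given $Y$, so it suffices to show $\mathbb E|Z_j|^2\lesssim a_j^2$. We have
$$|Z_j|^2\le\eta^{-2}|g_j|^2\big(\eta^{-2}+\mathrm{tr}\nabla_{yy}^2\mathcal U_j\big).$$
Apply (B2) with $w_X=0$, and write $(0,v)=\bar w-(\nabla\varphi,0)$. This gives $\mathbb E[\mathrm{tr}\nabla^2_{yy}\mathcal U_j\mid y]\lesssim\mathrm{tr}H_j+|A_j|^2$. Its integral over the support of $c_j$ is $\lesssim1$, which proves (6).

**▶ Step 3: functions of the slopes concentrate.** Let $\Xi_j$ map matrices to bag covectors, and be $C$-Lipschitz and bounded by $CL_0$. Put $F_j=\psi_j\Xi_j(A_j)$. We claim that
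$$\mathbb E\Big\|\sum_ja_j(F_j-\mathbb EF_j)\Big\|^2\lesssim|a|^2.\tag{7}$$
Consider first a scalar sum $\sum_jf_j(y_j)$. Apply (B1) to the law of $Y$, whose potential has Hessian at least $\sum_jH_j$. The resulting field satisfies $\sum_j\mathbb E\tilde H_j(\nabla\varphi)\lesssim\mathrm{Var}(\sum_j f_j)$. Since $\mathrm{Var}(\sum_j f_j)=\sum_j\mathbb E\nabla f_j\cdot\nabla\varphi$, Cauchy–Schwarz gives
$$\mathrm{Var}\Big(\sum_jf_j\Big)\lesssim\sum_j\mathbb E\big[\nabla f_j^\top\tilde H_j^{-1}\nabla f_j\big].$$
Sum this over orthonormal coordinates. By (4) and $|H_jv|^2\le H_j(v)\,\mathrm{tr}H_j$, the $j$th term is $\lesssim a_j^2\,\mathbb E[\mathrm{tr}\tilde H_j\mathbf 1\{\psi_j>0\}]\lesssim a_j^2$. This proves (7).

**▶ Step 4: from the field $w$ to the constant vector $u$.** For each $j$, we construct an orthonormal basis $e_1,e_2,\dots$ of the bag, scales $s_1\ge s_2\ge\cdots$, and events $\Omega_0\supset\Omega_1\supset\cdots$. Let $\Omega_0$ be the event that $y$ is $\delta$-regular.

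At stage $i$, let $\Pi_i$ project orthogonally to $e_1,\dots,e_{i-1}$. Let $s_i$ be the largest $s\in\{2/N,4/N,\dots\}$ with
$$\mathbb P(\Omega_{i-1},\ s/2<|A_j\Pi_i|\le s)\ge\delta/\ell ,$$
or $s_i=1/N$ if there is none. Put $\Omega_i=\Omega_{i-1}\cap\{|A_j\Pi_i|\le s_i\}$. There are at most $C\ell$ relevant scales, so each stage loses probability at most $C\delta$.

Let $\chi_i=\prod_{l\le i}\chi(|A_j\Pi_l|/s_l)$. Let $e_i$ be a top eigenvector, in the range of $\Pi_i$, of $\mathbb E[\psi_j\chi_i\Pi_iA_j^\top A_j\Pi_i]$, with eigenvalue $\lambda_i$. If $s_i>1/N$, then $\lambda_i\ge s_i^2\delta/C\ell$.

We show by induction on $i$ that, for all $u$,
$$\sum_js_i^2(e_i\cdot u)^2\lesssim\|u\|^2,\tag{8}$$
where $s_i$ and $e_i$ depend on $j$. The nodes with $s_i=1/N$ contribute at most $C\|u\|^2$.

For the other nodes, take $c_j=a_j\psi_j\chi_iA_je_i/s_i$. Then
$$A_j^\top c_j=a_jF_j+\sum_{l<i}(A_je_l\cdot c_j)\,e_l,\qquad F_j:=\psi_j\chi_i\Pi_iA_j^\top A_je_i/s_i .$$
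We have $|A_je_l\cdot c_j|\le4s_l|a_j|$. By the induction hypothesis, applied to the values of $w$, these terms contribute $\lesssim|a|$ to (6). Hence $|\sum_ja_j\mathbb EF_j\cdot w|\lesssim|a|$.

Since $s_i\le s_l$, the function $F_j$ has the form required in Step 3. By (7) and (5), we may replace $F_j$ by its mean $\lambda_ie_i/s_i$. As $\mathbb Ew=u$, we obtain
$$\Big|\sum_ja_j(\lambda_i/s_i)\,e_i\cdot u\Big|\lesssim|a|\quad\text{for every }a,$$
which gives (8).

The number of stages is bounded. On the last event, $|A_ju|^2\le E_j^0(u):=C\sum_is_i^2(e_i\cdot u)^2$. This proves (ii). Summing over the $h$ depths, it also bounds the first term of $G_j$ in (i).

**▶ Step 5: the curvatures.** Take $X=x_j$ in Lemma 9, so that $\mathcal U=\sum_cW_c$, summed over the children of $j$. Let $y$ lie in the last event of Step 4, and put $I_y=[q_\delta,q_{1-\delta}]$. We first bound $r_u$ on $I_y$. Below, $P$ denotes powers of $\ell/\delta$ that do not depend on $\eta$.

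Let $x_0\in I_y$, and choose $\alpha$ with $|m_j+\alpha-x_0|\le\eta$. Put $\mathsf k(x)=(4\pi)^{-1/2}e^{-(x-m_j-\alpha)^2/4\eta^2}$. Then, given $y$,
$$\mathbb E[\mathsf k\,r_u]=\mathbb E[\mathsf k]\,(u_j-\nabla m_j\cdot u)-\nabla\Psi_\alpha\cdot u .$$
For small $\eta$, Lemma 8(b) and (F4) give $p\ge1/P$ within distance $\sqrt\eta$ of $x_0$. So $\mathbb E\mathsf k\ge\eta/P$, and $|r_u-r_u(x_0)|\le P\eta^{1/4}H_j(u)^{1/2}$ on that interval. Outside it, $\mathsf k\le e^{-1/16\eta}$, while $\mathbb E|r_u-r_u(x_0)|\le PH_j(u)^{1/2}$. Therefore
$$\sup_{I_y}r_u^2\le P\eta^{-2}E_j^0(u)+P\sqrt\eta\,H_j(u).$$

Log-concavity gives $|\mathcal U'|\le p/\delta$ on $I_y$, so $\int_{I_y}\mathcal U''p\le P$. Write $u=(t\cdot u_{\partial j},u_{\partial j})+(r_u,0)$, and use Lemma 9. For $\eta$ small enough,
$$\mathbb E\Big[\mathbf 1_{I_y}\sum_cH_c(u)\,\Big|\,y\Big]\le(1+\tfrac1h)H_j(u)+(1+h)P\sup_{I_y}r_u^2\le(1+\tfrac2h)H_j(u)+P\eta^{-2}E_j^0(u).$$

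Let $\mathcal G_j$ be the event that every strict ancestor $i$ of $j$ has $y_i$ in its last event of Step 4, and $x_i\in I_{y_i}$. It has probability at least $1-Ch\delta$. Put $\bar H_j=\mathbb E[\mathbf 1_{\mathcal G_j}H_j]$. Given its ancestors, the law of $x_j$ depends only on $y$. Hence
$$\sum_c\bar H_c\le(1+2/h)\bar H_j+P\eta^{-2}E_j^0 .$$
At the root, $\bar H=0$. Iterating over the depths gives $\sum_j\bar H_j\lesssim\sum_jE_j^0\lesssim\Gamma^{-1}$. By Markov's inequality, $H_j\le C\bar H_j/\delta$ with probability at least $1-Ch\delta$. This completes (i). ∎

## VIII. Proof of Proposition 4

**▶ Invariance.** The flow and the reflections preserve Lebesgue measure and $|p|^2/2+g\cdot\xi$. A path and its time reversal have equal jump rates at each reflection. Their integrated rates differ by the increment of $-3\ln\omega$. So the process, killed if it explodes or reaches $\{\omega=0\}$, is reversible for $\nu\otimes\mathcal N(0,I)$, up to the sign of $p$.

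In particular this law is sub-invariant. Since $\beta$ is integrable, the number of reflections and the variation of $\ln\omega$ have finite expectation on bounded time intervals. Thus no killing occurs, the law is invariant, and $\mathsf P$ is reversible.

**▶ Spectral gap.** Let $\mathcal L$ be the generator and $\mathcal R=(1-\tau\mathcal L)^{-1}$. For a centered $\psi(\xi)$, put $\psi_1=\mathcal R^*\psi$. As $\mathcal L^*$ is dissipative, $\langle\psi,\mathsf P\psi\rangle=\langle\psi,\psi_1\rangle\ge\|\psi_1\|_2^2$. Hence $\mathsf P$ is positive, and
$$\|\psi-\psi_1\|_2^2\le\langle\psi,(1-\mathsf P)\psi\rangle .$$

Take $\varphi$ from (B1). Put $G=p\cdot\nabla\varphi$ and $\mathsf n=\beta/|\beta|$. Then
$$\mathcal LG=L\varphi+(p^\top\nabla^2\varphi\,p-\Delta\varphi)-(2(p\cdot\mathsf n)_+^2-1)\,\beta\cdot\nabla\varphi .$$
The last two terms are centered in $p$. Their variances are $2|\nabla^2\varphi|^2$ and $5(\beta\cdot\nabla\varphi)^2$. So (B1) gives $\|\mathcal LG\|_2^2\le18\|\psi\|_2^2$. Since $\tau\mathcal R\mathcal LG=\mathcal RG-G$,
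$$\|\psi\|_2^2=|\langle\psi,\mathcal LG\rangle|=|\langle\psi-\psi_1,\mathcal LG-G/\tau\rangle|\le\|\psi-\psi_1\|_2\big(\sqrt{18}+\sqrt{C_P}/\tau\big)\|\psi\|_2 .$$
By (1), (F3) and, for subtrees, Lemma 8(a), we have $C_P\le\tau^2$. The gap is therefore at least $1/28$.

**▶ Simulation.** The slack $s_b$ depends only on the set $J_b$ of at most $h$ coordinates on its path. Let $d_b$ be the largest $d\le1$ such that $s_b\ge0$ at all the points $\xi\pm de_i$, $i\in J_b$. It is a concave function on $\{s_b\ge0\}$.

To *inspect* $b$, find a dyadic $\hat d_b\in[d_b/2,d_b]$, and put $\delta_b=\hat d_b/6h$. For each $i\in J_b$, draw a unit exponential $\mathsf E$. Set an alarm for the time at which $\int|p_i|\,dt$ has increased by $\delta_b\min(1,\mathsf E)$. Each alarm triggers a new inspection of $b$. Alarms with $\mathsf E<1$ are *candidates*, and they occur at rate $\Lambda_b=\sum_{i\in J_b}|p_i|/\delta_b$.

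Between inspections, the $\ell^1$ displacement on $J_b$ is at most $\hat d_b/6$. By concavity, $s_b$ and $d_b$ change by factors in $[5/6,7/6]$, and $3|\dot s_b|/s_b\le\Lambda_b$.

The reflection rate is $3(-\dot s_b)_+/s_b$ for the smallest slack, if that slack is below $1/m$, and zero otherwise. We can therefore thin the candidates exactly. To find the smallest slack, we scan the terms whose slack was below $2/m$ at their last inspection.

Each coordinate follows a parabola between updates, and a reflection updates only $J_b$. We keep one heap of alarms per coordinate, and a global heap of next alarm times. An alarm then costs $\lesssim1+\#\{b':s_{b'}<3/m\}$. The expected number of alarms of $b$ is at most $2\,\mathbb E\int\Lambda_b\,dt$.

Let $\nu_0$ be the lift with independent exponential slacks. The stationary law is at most $e\min(1,ms_b)\,\nu_0$. Under $\nu_0$, the other slacks are independent of $(d_b,s_b)$, and on average at most three are below $3/m$. By (1) and (F1), applied to the bag of $b$,
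$$\nu_0(d_b\le d)\le Ch\sqrt\kappa\,d .$$
Moreover $\min(1,ms_b)/d_b$ is moderate. Integrating the tail gives $\mathbb E_{\nu_0}[\min(1,ms_b)/d_b]\lesssim\sqrt\kappa$. Each term thus costs $\lesssim\tau\sqrt\kappa\lesssim\kappa$, including its first inspection. This computation uses only the joint law of the bag, so it also covers subtrees, on average over $y$. ∎

## IX. Proof of Theorem 5

### A. Accuracy of an experiment

The next lemma shows that the error is small in exactly the directions where the forms of Theorem 3 are small. Take $\xi^{(j)}=(\xi_i)_{i\in T_j\setminus j}$.

**Lemma 11.** *Suppose the coordinates $X$ satisfy (1) with $\kappa\lesssim1$. For almost every tame $y$ and every bag vector $w$,*
$$\mathbb E\big[|(\hat\zeta-\zeta_j)\cdot w|\ \big|\ y,\alpha\big]\lesssim n_1^{-1/3}\sigma,\qquad\sigma^2:=(G_j+G_j')(y)(w).$$

*Proof.* Extend $w$ by zero in the coordinates $\xi^{(j)}$, and take $\varphi$ and $\bar w$ from (B2), for $\nu$. The two lifts have the same $H_j$, and their conditional means differ by constants. Hence $\nabla\varphi$, $\nabla^2\varphi$ and $\beta\cdot\bar w$ all have $L^2$ norm $\lesssim\sigma$.

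At a reflection, the $X$-part of the jump of $I$ is minus the jump of $p$. Therefore
$$I_t\cdot w=\int_0^t\bar w\cdot dI+\big[p\cdot\nabla\varphi\big]_0^t-\int_0^t(p^\top\nabla^2\varphi\,p-g\cdot\nabla\varphi)\,ds .$$
With $\mathsf n=\beta_X/|\beta_X|$, the first term has compensator $\int2(p\cdot\mathsf n)_+^2\,\beta\cdot\bar w\,ds$. Its martingale part has variance at most $C\,\mathbb E[(\beta\cdot\bar w)^2/|\beta_X|]$. Where $\beta\ne0$, we have $|\beta_X|\ge\kappa^{-1/2}$, because (1) bounds the coefficient of $z_b$ in $\xi_b$ by $\sqrt\kappa$.

Averaged over $p$, the total drift is $\beta\cdot w-L\varphi$, which is the constant $\mathbb E\beta\cdot w$. So $\tilde I_t=I_t-t\,\mathbb E\beta$ satisfies $\|\tilde I_t\cdot w\|_2\lesssim\sigma$ for $t\le1$.

Replacing $I$ by $\tilde I$ does not change $\hat\zeta$. The variable $\int f\,d\tilde I\cdot w$ has mean $\mathrm{Cov}(f,\beta\cdot w)=\zeta_j\cdot w$. Integration by parts, with $|\dot f|\le|p_j|$, shows that its $L^{3/2}$ norm is $\lesssim\sigma$. Truncate it at $n_1^{2/3}\sigma$, and apply the spectral gap to the truncated part. Its average then has $L^1$ error $\lesssim n_1^{-1/3}\sigma$. By the gap again, the product term in $\hat\zeta$ is $\lesssim n_1^{-1/2}\sigma$ in $L^1$. ∎

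### B. Responses detect every direction

**Lemma 12.** *There is $\delta_1=\ell^{-C}$ with the following property. Let $\mathcal P$ be a path from $j$ down to a leaf, and let $\|w\|_{\partial j\cup\mathcal P}=1$. Then either $\|w\|_{\partial j}\ge1/C$, or some $i\in\mathcal P$ has $\mathbb P(|\zeta_i\cdot w|\ge\delta_1)\ge\delta_1$.*

*Proof.* By (F1), shifting $x_{\partial j\cup\mathcal P}$ by $w$ changes its law by at least $1/C$, and changes the law of $x_{\partial j}$ by at most $C\|w\|_{\partial j}$. Suppose the first alternative fails. Adding the variables one at a time, we find $i\in\mathcal P$ such that
$$\int\min\big(\rho(y),\rho(y+w_{\partial i})\big)\,\|p_0-p_1\|_1\,dy\ge1/Ch,$$
where $p_s$ is the density of $x_i-sw_i$ given $y+sw_{\partial i}$.

Take $\delta=1/Ch$, with a larger constant. We may restrict the integral to the $y$ for which both endpoints are $\delta$-regular. The whole segment is then regular.

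Let $D(\alpha)=\int(x-\alpha)_+(p_0-p_1)\,dx$. Then $D''=p_0-p_1$ has variation at most $C/\delta^2$. Mollifying at a scale $\eta\le1$, and using Lemma 8(a) for the tails,
$$\|p_0-p_1\|_1\le C\eta/\delta^2+C\eta^{-2}\int_{|\alpha|\le C\ell}|D|+\text{negligible}.$$
Also, $D(\alpha)$ is the integral over $s\in[0,1]$ of $\zeta_i\cdot w$, evaluated at $(y+sw_{\partial i},\alpha+sw_i)$. By log-concavity, the minimum of the two densities is at most $\rho(y+sw_{\partial i})$.

Choosing $\eta=\delta^3/C$ gives $\mathbb E[|\zeta_i\cdot w|\mathbf 1_{\rm regular}]\ge\ell^{-C}$. By (2), Lemma 8(b,c) and the slope bound of Step 1 in Section VII, the corresponding second moment is $\lesssim1$. The Paley–Zygmund inequality concludes. ∎

### C. Conclusion

Put $K=C\ell$, $r=C\ell K/\delta_1$ and $\delta_2=1/8r$. By Theorem 3(i) and (2), there are forms $E_j$ with $\sum_jE_j\lesssim\Gamma^{-1}$, such that $\zeta_j\zeta_j^\top\le E_j$ with probability at least $1-\delta_2$. Fix $\kappa_1\lesssim1$ with
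$$2r\Big(\sum_jE_j+h\Gamma^{-1}\Big)\le\kappa_1\Gamma^{-1}.$$
This number is fixed before $n_1$, so errors do not compound across depths.

We prove by induction that, with high probability, the processed nodes satisfy
$$\sum_iQ_i\le\kappa_1\Gamma^{-1},\qquad\|w\|^2_{\partial j\cup\mathcal P}\lesssim\|w\|^2_{\partial j}+\sum_{i\in\mathcal P}Q_i(w).\tag{9}$$

**▶ (9) implies (1).** By construction, $\sum_{i\in T_j}Q_i=\sum_{i\in T_j}\xi_i^2+R_j$. The second inequality of (9) makes the pivots positive, and the first gives $\mathrm{Cov}(\xi)\le\kappa_1I$.

The vector $w=\partial x/\partial\xi_i$ vanishes outside $T_i$, and $\sum_{l\in T_i}Q_l(w)=1$. So the second inequality bounds it on every bag.

An experiment at the next node $j$ also uses the coordinate $x_j$. Its column $w$ minimizes $\sum_{i\in T_j\setminus j}Q_i$ given its bag values, so this sum is at most $\kappa_1$. The second inequality bounds this column too. Thus Lemma 11 and Proposition 4 apply.

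**▶ Upper bound at the next depth.** Apply Lemma 11 in a basis diagonalizing $G_j+G_j'$, then Markov's inequality and both parts of Theorem 3. For some $n_1\lesssim1$, we obtain forms $D_j$ whose sum over this depth is at most $(\delta_1^2/4)\Gamma^{-1}$. They satisfy $(\hat\zeta-\zeta_j)(\hat\zeta-\zeta_j)^\top\le D_j$ with probability at least $1-3\delta_2$.

Each batch thus has $S_a\le2r(E_j+D_j)$ with probability at least $1/2$. With high probability some batch does. Since $Q_j\le S_a$ for all $a$, the first inequality of (9) follows.

**▶ Lower bound.** The sets $\{\zeta:|\zeta\cdot w|\ge s\}$ have bounded VC dimension. By the $\epsilon$-net theorem [23], with high probability each batch meets every such set that has probability at least $\delta_1/2K$ under the law of $\hat\zeta$.

Suppose $w$ has bag norm at most 1 and $\mathbb P(|\zeta_j\cdot w|\ge\delta_1)\ge\delta_1$. Then $\mathbb P(|\hat\zeta\cdot w|\ge\delta_1/2)\ge\delta_1/2$. In any decomposition $w=\sum_aw_a$, some $a$ has $\mathbb P(|\hat\zeta\cdot w_a|\ge\delta_1/2K)\ge\delta_1/2K$. Hence $Q_j(w)\ge(\delta_1/2K)^2$, and Lemma 12 gives the second inequality of (9).

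Nodes of the same depth share their samples, so $n_0\lesssim1$. The expected cost is $\lesssim\sum_j|T_j|\le hN$. Runs in which the induction fails are stopped as in the proof of Theorem 1. ∎

## X. Proof of Proposition 6

Values of $W_j$ are normalizing constants, which are too costly to estimate. The method below does not use them.

**▶ Samples give approximate dual gradients.** Choose $R=M^C$ so that $F\ge F(0)+M^2$ on the sphere of radius $R$. Choose $L_1=M^C$ bounding all $|\nabla W_j|$ on that ball. For $p$ in the cube $\mathcal C_j=[-L_1,L_1]^{\partial j}$, put
$$W_j^*(p)=\max_y\{p\cdot y-W_j(y)-|y|^2/R^2\},\qquad g_j(y)=\max_{p\in\mathcal C_j}\{p\cdot y-W_j^*(p)\}.$$
On the ball, $W_j\le g_j\le W_j+1$. So $g=\sum_jg_j$ is convex and coercive, and it suffices to minimize it within $CJ\ell$.

The law proportional to $\exp(p\cdot y-W_j(y)-|y|^2/R^2)$ is a marginal of a sub-instance. That sub-instance is smooth with parameter $M^C$. Indeed, by convexity, the terms of $T_j$ sum to at least $|\theta_{T_j}|/M-M^C(1+|y|^2)$, and also to at least $-M^C(1+|y|)$. A convex combination of these two bounds gives coercivity.

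By (F2), a sample $y$ attains the maximum defining $W_j^*(p)$ within $\Lambda=C\ell$, with high probability. Hence
$$W_j^*(p')\ge W_j^*(p)+y\cdot(p'-p)-\Lambda\quad\text{for all }p'.\tag{10}$$
For a single leaf, the ellipsoid method provides such a $y$.

**▶ Tempered moments.** For a temperature $\mu\ge C\Lambda$, put
$$\Phi_j(y)=\ln\int_{\mathcal C_j}e^{(p\cdot y-W_j^*(p))/\mu}\,dp .$$
Let $\bar p_j$ and $\Sigma_j$ be the mean and covariance of the corresponding law of $p$, so that $\nabla\Phi_j=\bar p_j/\mu$.

Suppose we know $\hat p$ within $1/20$ of $\bar p_j$, in standard units, and $\Sigma_j$ within a factor 2. Then $O(\ell)$ uses of (10) improve both to any fixed accuracy, as follows.

Let $D$ be the potential of this law, normalized by $D(\hat p)=0$. Let $\hat p+d\in\mathcal C_j$ lie within a large constant radius of $\hat p$. Apply (10) at the points $\hat p+(i/n_2)d$, for $0<i<n_2$. Call the answers $y_i$, and put $\hat D=\sum_i(y_i-y)\cdot d/(n_2\mu)$. Telescoping gives
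$$D\big(\hat p+(1-\tfrac1{n_2})d\big)-\tfrac{n_2\Lambda}\mu\ \le\ \hat D\ \le\ D(\hat p+d)-D\big(\hat p+\tfrac d{n_2}\big)+\tfrac{n_2\Lambda}\mu .$$
By (F1), $D(\hat p+d/n_2)=O(1/n_2)$. The resulting upper and lower bounds on $e^{-\hat D}$ are dilates of one another, up to a factor near 1, so their integrals nearly agree. For a large constant $n_2$ and $\mu\ge C\Lambda$, the weight $e^{-\hat D}$ is thus bounded and close to $e^{-D}$ in $L^1$. Monte Carlo integration with $O(\ell)$ uniform points gives the moments.

**▶ Descent at a fixed temperature.** Maintain a point $\theta_S$ and estimates $\hat p_j,\hat\Sigma_j$. Put $|v|_j=(v_{\partial j}^\top\hat\Sigma_jv_{\partial j})^{1/2}/\mu$ and $c=1/100$. By convex duality, the ellipsoid method finds one of the following in time polynomial in $J$ and $\ell$:

- a direction $v\ne0$ with $\sum_j\hat p_j\cdot v/\mu\le-c\sum_j|v|_j$;
- vectors $p_j$, supported on $\partial j$, with $\sum_jp_j=0$ and $(p_j-\hat p_j)^\top\hat\Sigma_j^{-1}(p_j-\hat p_j)\le4c^2$ for all $j$.

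In the first case, move along $v$ until some block has traveled a small constant distance $c'$ since its last estimate. Then re-estimate that block only. By (F1), a tilt of size $c'$ changes the moments by $O(c')$. So all the estimates remain accurate, and $\sum_j\Phi_j$ decreases at rate at least $(c/2)\sum_j|v|_j$. Each re-estimate is therefore paid for by a decrease of $cc'/2$.

In the second case, stop. By (F1), the density at $p_j$ is within a constant factor of its maximum. That is, $p_j\cdot\theta_S-W_j^*(p_j)\ge g_j(\theta_{\partial j})-C\mu$. Since $\sum_jp_j=0$,
$$\min g\ge-\sum_jW_j^*(p_j)\ge g(\theta_S)-CJ\mu .\tag{11}$$

**▶ Cooling.** Start at $\theta_S=0$ and $\mu=M^C$. There (11) holds, and the laws are nearly uniform on the cubes. After each stop, multiply $\mu$ by $1-c'$. By (F1) and (F2), this changes the moments by $O(c')$, so we can re-estimate all the blocks and resume.

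Each $W_j^*$ is $M^C$-Lipschitz on its cube. Hence
$$g_j/\mu-C\ell-C\ln(1+|y|)\le\Phi_j\le g_j/\mu+C\ell .$$
Together with (11) and the coercivity of $g$, this shows that $\sum_j\Phi_j$ can decrease by at most $CJ\ell$ at each temperature. So each temperature needs at most $CJ\ell$ estimates.

After $C\ell$ temperatures, $\mu$ is of order $\Lambda$, and (11) gives the required point. In total, (10) has been used $\lesssim J$ times. ∎
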